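\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\LARGE \bf Necessary and Sufficient Convex Conditions for Lyapunov Control of Quadratic Neural Networks and Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint Version, January 2027}{}
\maketitle

\begin{abstract}
This paper studies controller synthesis for discrete-time polynomial systems, a class that contains the models identified by quadratic neural networks.
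The convex design of Rodrigues and Givigi for these models is only sufficient. It needs an exactly known model that is affine in the input and admits a quadratic Lyapunov function.
We remove these restrictions on compact sets of initial states.
For a prescribed overshoot and decay rate, with state and input constraints and worst-case model uncertainty, we construct a sequence of semidefinite programs.
One of them is feasible if and only if some causal controller meets the specification with a strictly better rate.
Any feasible point gives a static state feedback and a Lyapunov function.
The degree required is at most polynomial in the inverse of the gap in the rate and of the margin in the constraints, and polynomial growth cannot be avoided for these programs.
Examples include networks that are stabilized by the method although no continuous static feedback stabilizes them on the same region.
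\end{abstract}

\section{Introduction}
The equivalence between stabilizability and the existence of a control Lyapunov function goes back to the work of Artstein in 1983 \cite{Artstein}.
For linear systems a change of variables turns the joint search for the controller and the Lyapunov function into a convex problem, and nothing is lost in the process.
For nonlinear systems in discrete time the unknown controller sits inside the argument of the unknown Lyapunov function.
Convexity is then usually obtained by restricting the model, the controller, or the certificate.

Quadratic neural networks can be trained to global optimality \cite{BartanPilanci} and lead to polynomial models.
Rodrigues and Givigi \cite[Theorem 5 and Corollary 2]{RG} showed how to stabilize such a model by convex optimization, provided that its terms of second order in the input vanish and that a quadratic Lyapunov function satisfies a state-dependent matrix inequality.
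Later sum of squares (SOS) designs allow rational controllers and model errors for bilinear systems \cite{Strasser,Xie}.
These conditions are also only sufficient.
Direct searches over polynomial controllers and Lyapunov functions are nonconvex \cite{Olucak}.
In continuous time there are convex formulations based on densities \cite{PPR} and on occupation measures \cite{Majumdar}, the latter giving outer estimates of the controllable region.

The work closest to ours concerns reaching a target set safely.
Wu \emph{et al.} \cite{Wu} made this problem convex by averaging the certificate over random inputs.
Xue \cite{XueControl}, building on \cite{XueContinuous}, recently showed that such certificates are also necessary.
In \cite{XueControl} continuous certificates, and with them completeness of the SOS search, are obtained when the distribution of the next state is uniformly absolutely continuous.
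For a polynomial model this requires at least as many inputs as states.
The results of \cite{Wu,XueControl} do not cover stability of an equilibrium, decay rates, or worst-case uncertainty, and they do not bound the degree.
Degree bounds for Lyapunov functions are known for differential equations without inputs \cite{Peet,Zhao}.

The main result of this paper, Theorem \ref{main}, is a convex synthesis condition for robust exponential stabilization that is necessary as well as sufficient and comes with a polynomial degree bound.
It holds for any number of inputs and any polynomial dependence on them.
We are not aware of an earlier convex condition that is exact for this problem.
Several ingredients are borrowed.
Averaging over the input comes from \cite{Wu}.
Functions of the state and the input are standard in reinforcement learning and serve as robust safety certificates in \cite{Oh}.
Defining a Lyapunov function implicitly through a scale variable is the controllability function method of Korobov (see \cite{Polyakov}).
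The norm associated with a contractive set of an uncertain linear system is classical \cite{Blanchini}, and high even powers replace a maximum in \cite{PJ}.
The new steps are the certificate of Theorem \ref{certificate}, a converse Lyapunov function whose Lipschitz constant stays bounded near the optimal rate (Lemma \ref{converse}), and an SOS identity for averages of high powers (Lemma \ref{power}).

Section \ref{networks} recalls quadratic neural networks and develops the algebraic tools.
Section \ref{models} describes the models and the specification, and section \ref{control} contains the synthesis results.
Examples are given in section \ref{examples}, followed by the conclusions.

\section{Quadratic Neural Networks and Sums of Squares}\label{networks}
A quadratic neural network has one hidden layer with activation $\sigma(\tau)=a\tau^2+b\tau+c$, where we take $a\neq0$ and $b\neq 0$.
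Each output is a quadratic polynomial of the inputs.
By \cite[Theorem 1]{RG}, a quadratic polynomial arises in this way exactly when its constant term is $c/a$ times the trace of the matrix of its quadratic part.
This characterization will only be needed in the examples.

We write $\|\cdot\|$ for the Euclidean norm and $\tau_+=\max(\tau,0)$.
A set $S=\{X\in\RE^N: p_1(X)\ge0,\ldots,p_I(X)\ge0\}$ is always understood together with its list of defining polynomials, and a product of sets is defined by the union of the lists.
The truncated quadratic module of $S$ is
\begin{equation*}
\Q_d(S)=\Big\{\varsigma_0+\sum_{i=1}^I\varsigma_ip_i:\ \varsigma_i \mbox{ is SOS},\ \deg\varsigma_0\le d,\ \deg(\varsigma_ip_i)\le d\Big\}.
\end{equation*}
Its elements are nonnegative on $S$, and membership in it is a semidefinite constraint.
The product of an element of $\Q_d(S)$ and an SOS of degree $d'$ belongs to $\Q_{d+d'}(S)$.
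We call $S$ \emph{$T$-bounded} if $T^2-\|X\|^2\in\Q_d(S)$ for some $d$.

The first two lemmas are known.

\begin{lemma}\label{putinar}\cite[Theorem 1.7]{BM}
Let $S\subset\RE^N$, $N\ge2$, be nonempty and $T$-bounded.
There are constants $C,\kappa>0$ with the following property.
If $0<\delta\le1$ and the polynomial $p$ satisfies $\deg p\le1/\delta$, $|p|\le1/\delta$ on $[-T,T]^N$, and $p\ge\delta$ on $S$, then $p\in\Q_d(S)$ for all $d\ge C\delta^{-\kappa}$.
\end{lemma}

After scaling to $T=1$, the bound in \cite{BM} is a constant times $(\deg p)^{3.5NL}(\max_{[-1,1]^N}|p|/\min_Sp)^{2.5NL}$, where $L$ is a {\L}ojasiewicz exponent of the description of $S$. One may therefore take $\kappa=8.5NL$.

\begin{lemma}\label{bernstein}
A function with Lipschitz constant $L$ on $[-T,T]^N$ can be approximated uniformly within $\alpha>0$ by a polynomial of degree at most $C(1+L/\alpha)^2$, where $C$ depends only on $N$ and $T$.
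\end{lemma}
\begin{proof}
The tensor Bernstein polynomial of order $j$ has degree at most $Nj$. By the formula for the binomial variance its error is at most $LT\sqrt{N/j}$.
\end{proof}

Let $\cU=[-R,R]^m$, defined by $R^2-v_i^2\ge0$ for $i=1,\ldots,m$, and let $\mu$ be the uniform probability measure on $\cU$.
For a polynomial $q(y,v)$ we write
\begin{equation*}
\bar q(y)=\int_{\cU}q(y,v)\,d\mu(v).
\end{equation*}
The map $q\mapsto\bar q$ is linear.
Let $\cU_d\subset\cU$ be the tensor Gauss--Legendre grid with $\lceil(d+1)/2\rceil$ points per coordinate.

\begin{lemma}\label{average}
If $\deg q\le d$ then $\max_{v\in\cU_d}q(y,v)\ge\bar q(y)$ for all $y$.
If $q\in\Q_d(S\times\cU)$ then $\bar q\in\Q_d(S)$.
\end{lemma}
\begin{proof}
The Gauss--Legendre rule is exact in degree $d$ and has positive weights.
Hence $\bar q$ is a convex combination of the polynomials $q(\cdot,v)$, $v\in\cU_d$, which proves the first claim.
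Substituting a point $v\in\cU$ turns $R^2-v_i^2$ into a nonnegative constant, and so maps $\Q_d(S\times\cU)$ into $\Q_d(S)$. This proves the second.
\end{proof}

The last result of this section converts the statement that some inputs are good into an algebraic certificate for an average.
Its proof uses an SOS weight that favors the good inputs, in the spirit of the SOS densities of \cite{Lasserre}.

\begin{lemma}\label{power}
Let $S\subset\RE^N$, $N\ge2$, be nonempty, and let $S$ and $S\times\cU$ be $T$-bounded.
There are constants $C,\kappa>0$ with the following property.
Let $0<\delta\le1$, and let $h(y)$ and $g(y,v)$ be polynomials of degree at most $1/\delta$ with values in $[1/2,3]$ on $[-T,T]^N$ and $[-T,T]^{N+m}$, respectively.
Suppose that each $y\in S$ satisfies
\begin{equation}\label{alternative}
h(y)\le1-\delta\qquad\mbox{or}\qquad\mu\{v\in\cU: g(y,v)\ge h(y)+\delta\}\ge\delta.
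\end{equation}
Then, for $k=\lceil30000\,\delta^{-4}\rceil$ and all $d\ge C\delta^{-\kappa}$,
\begin{equation*}
1+\int g^{2k}d\mu-4h^{2k}\in\Q_d(S).
\end{equation*}
\end{lemma}
\begin{proof}
Put $\beta=\delta^4/14400$.
By Lemma \ref{bernstein} there is a univariate polynomial $p$ of degree $O(\delta^{-8})$ with $|p(\tau)-\tau_+/20|\le\beta$ on $[-9,9]$.
On this interval $|p(\tau)^2-\tau_+^2/400|\le\beta(0.9+\beta)\le\beta$, and therefore
\begin{equation}\label{ramp}
p(\tau)^2\le\frac12,\qquad \tau p(\tau)^2\ge\frac{\tau_+^3}{400}-9\beta.
\end{equation}
The polynomials $e_0=1-h^2$ and $e_1=g^2-h^2$ take values in $[-9,9]$ on the cubes. Define
\begin{equation*}
\Psi=e_0\,p(e_0)^2+\int e_1\,p(e_1)^2d\mu .
\end{equation*}
Then $|\Psi|\le9$ on $[-T,T]^N$.
Let $y\in S$. Since $1+h\ge1$ and $g+h\ge1$, condition (\ref{alternative}) gives either $e_0\ge\delta$, or $e_1\ge\delta$ on a set of measure at least $\delta$.
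In both cases (\ref{ramp}) yields $\Psi(y)\ge\delta^4/400-18\beta=\delta^4/800$.
Since $4h^2\le36$, we obtain
\begin{equation}\label{threepolys}
k\Psi-4h^2\ge1\ \mbox{ on }S,\qquad 1-p(e_0)^2\ge\tfrac12\ \mbox{ on }S,\qquad 1-p(e_1)^2\ge\tfrac12\ \mbox{ on }S\times\cU.
\end{equation}
The degrees of these three polynomials, and their maximum absolute values on the cubes, are bounded by a polynomial in $1/\delta$.
By Lemma \ref{putinar} they belong to the corresponding modules, truncated at a degree that is polynomial in $1/\delta$.

Consider the binary form $\Theta(X,Y)=X^{2k}-kY^{2k-2}(X^2-Y^2)$.
Convexity of $\tau^k$ on $[0,\infty)$ gives $\Theta(X,Y)\ge Y^{2k}\ge0$.
Every nonnegative binary form is SOS, so $\Theta$ is SOS.
Expanding $\Theta$ shows that
\begin{align*}
1+\int g^{2k}d\mu-4h^{2k}={}&\big(1-p(e_0)^2\big)+p(e_0)^2\,\Theta(1,h)+h^{2k-2}\big(k\Psi-4h^2\big)\\
&+\int\Big[\big(1-p(e_1)^2\big)g^{2k}+p(e_1)^2\,\Theta(g,h)\Big]d\mu.
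\end{align*}
Each of the five terms on the right, before integration, is an SOS or a square times one of the polynomials in (\ref{threepolys}).
All degrees are polynomial in $1/\delta$.
Lemma \ref{average} applied to the integral completes the proof.
\end{proof}

\section{Identified Models and Control Specification}\label{models}
Suppose that a quadratic network has been trained to predict the next output of a plant.
Once a steady state pair of state and input is moved to the origin, the model of \cite{RG} takes the form
\begin{equation}\label{qnnmodel}
x(t+1)=A(x(t))x(t)+B(x(t))u(t)+E(u(t))u(t),
\end{equation}
where $A$ and $B$ are affine and $E$ is linear.
Theorem 5 of \cite{RG} assumes $E=0$. It states that $u=L(x)P^{-1}x$ is stabilizing if, for some $\epsilon\in(0,1)$,
\begin{equation}\label{rglmi}
\begin{bmatrix}(1-\epsilon)P-\epsilon I & PA^T(x)+L^T(x)B^T(x)\\ A(x)P+B(x)L(x) & P\end{bmatrix}\ge0,\qquad\forall x\in\cX.
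\end{equation}
The guaranteed region is the largest sublevel set of $x^TP^{-1}x$ inside $\cX$.

We consider the more general system
\begin{equation}\label{system}
x(t+1)=f(x(t),u(t),w(t)),\qquad x\in\RE^n,\quad u\in\RE^m,\quad w\in\cW\subset\RE^l,
\end{equation}
where $w(t)$ is an arbitrary unknown sequence.
The initial state belongs to a set $\cX_0$, and the state and input are subject to polynomial constraints $\gamma_j(x,u)<0$, $j=1,\ldots,J$.
The uncertainty and the constraints may be absent.

\vspace{6pt}
\noindent{\bf Assumption 1}: The map $f$ is polynomial and $f(0,0,w)=0$ for all $w\in\RE^l$.

\vspace{6pt}
\noindent{\bf Assumption 2}: The sets $\cX_0$ and $\cW$ are defined by finitely many non-strict polynomial inequalities. The set $\cW$ is nonempty and one of its inequalities is a bound on $\|w\|^2$. For some $r\in(0,1]$ one has $\{\|x\|\le r\}\subseteq\cX_0\subseteq\{\|x\|\le1\}$.
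\vspace{6pt}

Both assumptions hold from now on. The inclusion of $\cX_0$ in the unit ball is a choice of units.
Identification errors of norm at most $c_x\|x\|+c_u\|u\|$, as in \cite{Strasser}, are covered by adding $W_1x+W_2u$ to (\ref{qnnmodel}), where $w=(W_1,W_2)$ and the Frobenius norms of $W_1$ and $W_2$ are at most $c_x$ and $c_u$.

\begin{definition}
Fix an overshoot $R>1$.
A causal controller is any rule that determines $u(t)$ from $t$, $x(0)$ and $w(0),\ldots,w(t-1)$.
A pair $(\rho,\eta)\in(0,1)\times(0,1]$ is \emph{achievable} if some causal controller guarantees
\begin{equation}\label{spec}
\|x(t)\|\le R\rho^t\|x(0)\|,\qquad\|u(t)\|_\infty\le R\rho^t\|x(0)\|,\qquad\gamma_j(x(t),u(t))\le-\eta
\end{equation}
for all $t\ge0$, all $j$, all $x(0)\in\cX_0$ and all sequences in $\cW$.
The \emph{optimal rate} $\rho_*$ is the infimum of $\rho$ over the achievable pairs, and $\rho_*=1$ if there are none.
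\end{definition}

The controllers in this definition may be discontinuous, time-varying and dynamic. In particular, they include model predictive controllers with any horizon.

\section{Lyapunov Control}\label{control}
We first rewrite (\ref{spec}) as an invariance property of a scaled system.
We then give inequalities that certify this property, and finally show that their SOS version is exact.
The rates to be tested lie in an interval $[\rho_-,\rho_+]\subset(0,1)$, which is arbitrary but fixed.

\subsection{Scaled System}
Write $x=s\xi$ and $u=sv$, where $s\in[0,1]$ is a scale, and put $y=(\xi,s)$.
By Assumption 1,
\begin{equation}\label{phi}
\varphi(y,v,w)=\frac{f(s\xi,sv,w)}{s}=A_0(w)\xi+B_0(w)v+s\,\psi(y,v,w)
\end{equation}
with polynomial $A_0$, $B_0$ and $\psi$. In particular $\varphi$ is defined at $s=0$.
If the scale is multiplied by $\rho$ at every step, then $y$ evolves according to the polynomial map
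\begin{equation*}
F_\rho(y,v,w)=\big(\rho^{-1}\varphi(y,v,w),\ \rho s\big).
\end{equation*}
Let $\cD=\{y:\|\xi\|\le R,\ 0\le s\le1\}$, and fix $R_1>R$ such that $\|\varphi\|<\rho_-R_1$ on $\cD\times\cU\times\cW$. Define
\begin{align*}
\cK&=\{y:\|\xi\|\le1,\ s\xi\in\cX_0,\ 0\le s\le1\},&
\cM&=\{y\in\cD:\|\xi\|\ge r\},\\
\cO&=\{y:R\le\|\xi\|\le R_1,\ 0\le s\le1\},&
\cB_j&=\{(y,v)\in\cD\times\cU:\gamma_j(s\xi,sv)\ge0\}.
\end{align*}
The set $\cK$ contains the scaled initial states, while $\cO$ and $\cB_j$ must be avoided.
Empty sets $\cB_j$ are discarded.
Assumption 2 implies that
\begin{equation}\label{cover}
\cD=\cK\cup\cM.
\end{equation}
In the lists defining these sets, norms are squared and $0\le s\le1$ is written as $s(1-s)\ge0$.
Since $1-s^2=(1-s)^2+2s(1-s)$, there is one $T$ for which $\cK$, $\cM$, $\cO$, $\cB_j$, $\cK\times\cU$, $\cM\times\cU$ and $\cD\times\cU\times\cW$ are all $T$-bounded.

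\subsection{Lyapunov Controller Synthesis}
The unknowns are two polynomials $z(y)$ and $q(y,v)$ of degree at most $d$.
From $q$ we define
\begin{equation}\label{lyapunov}
\Omega=\{y\in\cD:\bar q(y)\ge0\},\qquad\hat\cX=\{s\xi:(\xi,s)\in\Omega\},\qquad V(x)=\min\{s:(\xi,s)\in\Omega,\ s\xi=x\}.
\end{equation}
The minimum exists for $x\in\hat\cX$ because $\Omega$ is compact, and it is positive if $x\neq0$.
Put $y(x)=(x/V(x),V(x))$ for $x\neq0$ and $y(0)=(0,0)$. The controller is
\begin{equation}\label{controller}
u=\pi(x)=V(x)\,\hat v(x),\qquad\hat v(x)\in\arg\max_{v\in\cU_d}q(y(x),v),
\end{equation}
with any fixed rule for ties.

\begin{theorem}\label{certificate}
Let $\rho\in(0,1)$ be such that $\|\varphi\|\le\rho R_1$ on $\cD\times\cU\times\cW$. Suppose that
\begin{equation}\label{pointwise}
\begin{gathered}
\bar q\ge0\mbox{ on }\cK,\qquad\bar q\ge2z\mbox{ on }\cM,\qquad z\circ F_\rho>q\mbox{ on }\cD\times\cU\times\cW,\\
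z\le0\mbox{ on }\cO,\qquad q<0\mbox{ on every }\cB_j.
\end{gathered}
\end{equation}
Then $\cX_0\subseteq\hat\cX$ and $V(x)\le\|x\|$ on $\cX_0$. For all $x\in\hat\cX$ and $w\in\cW$,
\begin{equation}\label{decrease}
f(x,\pi(x),w)\in\hat\cX,\qquad V(f(x,\pi(x),w))\le\rho V(x),\qquad\max\{\|x\|,\|\pi(x)\|_\infty\}\le RV(x).
\end{equation}
Moreover, the static feedback (\ref{controller}) satisfies (\ref{spec}) for some $\eta>0$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{invariance}
(y,v)\in\cD\times\cU,\quad q(y,v)\ge0\quad\Longrightarrow\quad F_\rho(y,v,w)\in\Omega,\quad\forall w\in\cW.
\end{equation}
The point $y^+=(\xi^+,s^+)=F_\rho(y,v,w)$ satisfies $\|\xi^+\|\le R_1$, $s^+\in[0,1]$ and $z(y^+)>0$.
It is not in $\cO$, so it is in $\cD$.
By (\ref{cover}) it lies in $\cK$, where $\bar q\ge0$, or in $\cM$, where $\bar q(y^+)\ge2z(y^+)>0$. This proves (\ref{invariance}).

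We have $\cK\subseteq\Omega$. The set $\cK$ contains $(0,0)$, and it contains $(x/\|x\|,\|x\|)$ for each nonzero $x\in\cX_0$.
Hence $\cX_0\subseteq\hat\cX$ and $V(x)\le\|x\|$ on $\cX_0$.

Let $x\in\hat\cX$, $y=y(x)\in\Omega$ and $v=\hat v(x)$.
Lemma \ref{average} gives $q(y,v)\ge\bar q(y)\ge0$, so $(\xi^+,s^+)=F_\rho(y,v,w)\in\Omega$.
Since $s^+\xi^+=f(x,\pi(x),w)$ and $s^+=\rho V(x)$, the first two statements in (\ref{decrease}) follow.
The third holds because $(y,v)\in\cD\times\cU$.
Together they give $V(x(t))\le\rho^t\|x(0)\|$ and the two exponential bounds in (\ref{spec}).

Finally, the compact set $\{(y,v)\in\cD\times\cU:q(y,v)\ge0\}$ does not meet any $\cB_j$.
On this set $\gamma_j(s\xi,sv)\le-\eta$ for some $\eta>0$ and all $j$, which is the remaining bound.
\end{proof}

\begin{remark}
For nonzero $x\in\hat\cX$ the value $V(x)$ is the least $s\in[\|x\|/R,1]$ at which the univariate polynomial $s^d\bar q(x/s,s)$ is nonnegative.
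Evaluating (\ref{controller}) thus takes one scalar root search and a comparison of finitely many numbers.
Neither $V$ nor $\pi$ needs to be continuous. Examples \ref{nonaffine} and \ref{affine} show that an exact method with static feedback must allow $\pi$ to be discontinuous.
\end{remark}

The next lemma is the first step toward a converse.
From here on, $C,C_0,C_1,\ldots$ are positive constants that depend only on $f$, $\cX_0$, $\cW$, $\gamma_j$, $r$, $R$, $R_1$ and $\rho_\pm$.
They do not depend on $\rho$, $\varepsilon$ or $\eta$, and $C$ may change from line to line.
Put $\varepsilon_0=\min\{(1-\rho_+)/2,\,1-1/R\}$.

\begin{lemma}\label{converse}
Let $\rho\in[\rho_-,\rho_+]$, $0<\varepsilon\le\varepsilon_0$ and $\theta=1-\varepsilon$.
If $(\theta\rho,\eta)$ is achievable, there is a function $H:\RE^{n+1}\to[0,\infty)$ with Lipschitz constant at most $C/\eta$ such that
\begin{enumerate}
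\item[(i)] $H\le1$ on $\cK$, $H\ge r/R$ on $\cM$, and $H\ge1+\varepsilon$ on $\cO$;
\item[(ii)] for every $y\in\cD$ with $H(y)<1+\varepsilon$ there is $v\in\cU$ with $\gamma_j(s\xi,sv)\le-\eta/2$ for all $j$ and $H(F_\rho(y,v,w))\le\theta H(y)$ for all $w\in\cW$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: reference trajectories.}
Fix a causal controller that achieves $(\theta\rho,\eta)$.
For $\lambda\in\{\rho,\theta\rho\}$ and $t\ge0$, let $\Gamma_t^\lambda$ be the closure of the set of points
\begin{equation*}
(\xi,s,v)=\big(x(t)/s_t,\ s_t,\ u(t)/s_t\big),\qquad s_t=\lambda^ts_0,
\end{equation*}
taken over all closed-loop trajectories starting in $\cX_0$ and all $s_0\in(0,1]$ with $s_0\ge\|x(0)\|$.
By (\ref{spec}), every point of $\Gamma_t^\lambda$ satisfies
\begin{equation}\label{refbounds}
\max\{\|\xi\|,\|v\|_\infty\}\le R(\theta\rho/\lambda)^t,\qquad0\le s\le\rho_+^t,\qquad\gamma_j(s\xi,sv)\le-\eta.
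\end{equation}
The projection of $\Gamma_0^\lambda$ on $y$ is the closure of $\cK\cap\{s>0\}$.
This closure is $\cK$, because $\cK$ contains all $y$ with $\|\xi\|\le1$ and $0\le s\le r$.
Since $u(t)$ does not depend on $w(t)$,
\begin{equation}\label{successor}
\mbox{for all }(y,v)\in\Gamma_t^\lambda\mbox{ and }w\in\cW\mbox{ there is }v^+\mbox{ with }(F_\lambda(y,v,w),v^+)\in\Gamma_{t+1}^\lambda.
\end{equation}
This is immediate before taking closures, and it passes to the closures because $\cU$ is compact.

\emph{Step 2: a norm for the linear part.}
Let $\mathcal T$ be the set of all $\xi$ such that $(\xi,0,v)\in\Gamma_t^{\theta\rho}$ for some $t$ and $v$.
It contains the unit ball and lies in the ball of radius $R$.
By (\ref{phi}) and (\ref{successor}), for each $\xi\in\mathcal T$ there is $v\in\cU$ with $A_0(w)\xi+B_0(w)v\in\theta\rho\,\mathcal T$ for all $w\in\cW$.
The closed convex hull of $\mathcal T\cup(-\mathcal T)$ inherits this property, since the map is linear in $(\xi,v)$ and $\cU$ is compact, convex and symmetric.
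Let $N$ be the norm whose unit ball is this hull.
Then $\|e\|/R\le N(e)\le\|e\|$. By homogeneity, for every $e\in\RE^n$ there is $\nu(e)\in\RE^m$ such that
\begin{equation}\label{linearnorm}
\|\nu(e)\|_\infty\le RN(e),\qquad N\big(A_0(w)e+B_0(w)\nu(e)\big)\le\theta\rho N(e),\quad\forall w\in\cW.
\end{equation}

\emph{Step 3: tracking a reference.}
Let $y=(\xi,s)\in\cD$ and $(y',v')\in\Gamma_t^\rho$, with $y'=(\xi',s')$ and $e=\xi-\xi'$.
Define the tracking input
\begin{equation}\label{tracking}
v=v'\ \mbox{ if }t=0,\qquad v=v'+\nu(e)\ \mbox{ if }t\ge1,
\end{equation}
and suppose in this step that $v\in\cU$.
Since $\psi$ is bounded and Lipschitz on $\cD\times\cU\times\cW$,
\begin{equation*}
\|s\psi(y,v,w)-s'\psi(y',v',w)\|\le C_0\big(|s-s'|+s'\|e\|+s'\|v-v'\|_\infty\big).
\end{equation*}
Let $e^+$ be the difference of the $\xi$-components of $F_\rho(y,v,w)$ and $F_\rho(y',v',w)$.
For $t\ge1$, equations (\ref{phi}), (\ref{refbounds}) and (\ref{linearnorm}) give
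\begin{equation*}
N(e^+)\le\theta N(e)+\frac{C_0}{\rho_-}\Big(|s-s'|+2R\rho_+^tN(e)\Big).
\end{equation*}
Define $\Delta(y,y')=N(\xi-\xi')+C_1|s-s'|$ with $C_1=2C_0/(\rho_-(1-\rho_+))$.
Then $C_0/\rho_-+C_1\rho\le C_1(1+\rho_+)/2\le C_1\theta$.
Using also $\theta\ge1/2$, we find for any $C_2\ge4RC_0/\rho_-$ that
\begin{equation}\label{incremental}
\Delta\big(F_\rho(y,v,w),F_\rho(y',v',w)\big)\le\theta\,(1+C_2\rho_+^t)\,\Delta(y,y').
\end{equation}
For $t=0$ we have $v=v'$, and $F_\rho$ is Lipschitz in $y$ uniformly in $\rho$, $v$ and $w$. Thus (\ref{incremental}) also holds for $t=0$ once $C_2$ is large enough.

Put $\omega_t=\prod_{i\ge t}(1+C_2\rho_+^i)$, so that $1\le\omega_t\le\exp(C_2/(1-\rho_+))$.
Then (\ref{incremental}) becomes
\begin{equation}\label{contraction}
\omega_{t+1}\Delta\big(F_\rho(y,v,w),F_\rho(y',v',w)\big)\le\theta\,\omega_t\Delta(y,y').
\end{equation}
The functions $\gamma_j(s\xi,sv)$ are Lipschitz on $\cD\times\cU$, so (\ref{refbounds}) and (\ref{linearnorm}) also give
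\begin{equation}\label{constraintbound}
\gamma_j(s\xi,sv)\le-\eta+C_3\Delta(y,y').
\end{equation}

\emph{Step 4: the function $H$.}
Let $\Lambda=\max\{2,4C_3\}/\eta\ge2$ and define
\begin{equation*}
H(y)=\inf\big\{\theta^t+\Lambda\omega_t\Delta(y,y'):\ t\ge0,\ (y',v')\in\Gamma_t^\rho\big\}.
\end{equation*}
This function is nonnegative and has Lipschitz constant at most $C/\eta$.
Taking $t=0$ and $y'=y$ shows that $H\le1$ on $\cK$.

Let $\ell=\theta^t+\Lambda\omega_t\Delta(y,y')$ be any of the values in the infimum.
Then $N(e)\le\Delta(y,y')\le(\ell-\theta^t)/2$, and therefore
\begin{equation}\label{size}
\|\xi\|\le\|\xi'\|+\frac R2(\ell-\theta^t)\le\frac R2(\theta^t+\ell)\le R\ell.
\end{equation}
Hence $H\ge r/R$ on $\cM$.
We also have $\|\xi\|\le R(\theta+\ell)/2$.
For $t\ge1$ this follows from (\ref{size}). For $t=0$ it follows from the first inequality in (\ref{size}) and $\|\xi'\|\le1\le R\theta$.
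If $\|\xi\|\ge R$ it forces $\ell\ge2-\theta=1+\varepsilon$. This proves (i).

Now let $y\in\cD$ and $\ell<1+\varepsilon$.
The input (\ref{tracking}) belongs to $\cU$. This is clear for $t=0$, and for $t\ge1$
\begin{equation*}
\|v\|_\infty\le R\theta^t+\frac R2(\ell-\theta^t)\le\frac R2(\theta+\ell)\le R.
\end{equation*}
Step 3 therefore applies.
Since $\Delta(y,y')\le2/\Lambda$, inequality (\ref{constraintbound}) gives $\gamma_j(s\xi,sv)\le-\eta/2$.
By (\ref{successor}) and (\ref{contraction}),
\begin{equation*}
H(F_\rho(y,v,w))\le\theta^{t+1}+\theta\Lambda\omega_t\Delta(y,y')=\theta\ell,\qquad\forall w\in\cW.
\end{equation*}
Letting $\ell$ tend to $H(y)$ and taking a limit point in $\cU$ of the corresponding inputs proves (ii).
\end{proof}

\subsection{Exact Convex Formulation}
For a rate $\rho\in[\rho_-,\rho_+]$ and a degree $d$, let $\mathrm P(\rho,d)$ be the problem of finding polynomials $z(y)$ and $q(y,v)$ of degree at most $d$ such that
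\begin{subequations}\label{program}
\begin{align}
\bar q&\in\Q_d(\cK),\label{p1}\\
\bar q-2z&\in\Q_d(\cM),\label{p2}\\
z\circ F_\rho-q-1&\in\Q_d(\cD\times\cU\times\cW),\label{p3}\\
-z&\in\Q_d(\cO),\label{p4}\\
-q-1&\in\Q_d(\cB_j)\quad\mbox{for every }j.\label{p5}
\end{align}
\end{subequations}
The map $F_\rho$ is known, so the left-hand sides are affine in the coefficients of $z$ and $q$.
Thus $\mathrm P(\rho,d)$ is a semidefinite feasibility problem, whose size is polynomial in $d$ for a fixed system.
No initial controller or candidate Lyapunov function is needed to write it down.
We can now prove the main result.

\begin{theorem}\label{main}
Consider the system (\ref{system}) under Assumptions 1 and 2, and let $\rho\in[\rho_-,\rho_+]$.
\begin{enumerate}
\item[(a)] For every solution of $\mathrm P(\rho,d)$, the static feedback (\ref{controller}) satisfies (\ref{spec}) for some $\eta>0$, and (\ref{lyapunov}) is a Lyapunov function satisfying (\ref{decrease}).
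\item[(b)] There are constants $C,\kappa>0$, independent of $\rho$, $\varepsilon$ and $\eta$, such that if $\varepsilon\in(0,1)$ and $((1-\varepsilon)\rho,\eta)$ is achievable, then $\mathrm P(\rho,d)$ is feasible for all
\begin{equation}\label{degreebound}
d\ge C\,(\varepsilon\eta)^{-\kappa}.
\end{equation}
\item[(c)] The program $\mathrm P(\rho,d)$ is feasible for some $d$ if and only if $\rho>\rho_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The constraints (\ref{program}) imply (\ref{pointwise}), so (a) follows from Theorem \ref{certificate}.

To prove (b) we may assume $\varepsilon\le\varepsilon_0$. Indeed, replacing $\varepsilon$ by $\varepsilon_0\varepsilon$ preserves achievability and only changes $C$.
Let $H$ be given by Lemma \ref{converse} and define
\begin{equation*}
G(y,v)=\max\Big\{\max_{w\in\cW}H(F_\rho(y,v,w)),\ \max_j\Big(2+\frac4\eta\gamma_j(s\xi,sv)\Big)\Big\},
\end{equation*}
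where the second entry is omitted if $J=0$.
Then $G\ge0$ everywhere and $G\ge2$ on every $\cB_j$.
By Lemma \ref{converse}(ii), for each $y\in\cD$ with $H(y)<1+\varepsilon$ there is $v_y\in\cU$ with
\begin{equation}\label{goodinput}
G(y,v_y)\le(1-\varepsilon)H(y).
\end{equation}
Define
\begin{equation*}
h_0=2+\frac\varepsilon2-\min\{H,1+\varepsilon\},\qquad g_0=2+\frac\varepsilon2-\min\{G,1+\varepsilon\},\qquad\alpha=\frac{\varepsilon r}{20R}.
\end{equation*}
Since $\varepsilon\le1/2$, both functions take values in $[3/4,9/4]$, and $\alpha\le\varepsilon/20\le1/40$.

Choose $T'\ge T$ so that $F_\rho$ maps $[-T,T]^{n+1+m+l}$ into $[-T',T']^{n+1}$ for all $\rho\in[\rho_-,\rho_+]$.
As in \cite{Schlosser}, we approximate on whole cubes, because Lemma \ref{putinar} needs bounds there.
On these cubes $h_0$ and $g_0$ have Lipschitz constants at most $C/\eta$.
Lemma \ref{bernstein}, applied to $h_0$ and to $g_0-3\alpha$, gives polynomials $h$ and $g$ of degree at most $C(\varepsilon\eta)^{-2}$ with
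\begin{equation*}
|h-h_0|\le\alpha\ \mbox{ on }[-T',T']^{n+1},\qquad g_0-4\alpha\le g\le g_0-2\alpha\ \mbox{ on }[-T,T]^{n+1+m}.
\end{equation*}
Both take values in $[1/2,3]$ on these cubes.
We claim that, for a suitable integer $k$,
\begin{equation}\label{solution}
z=2h^{2k}-2,\qquad q=2g^{2k}-3
\end{equation}
is a solution of (\ref{program}).

\emph{Constraints (\ref{p1}) and (\ref{p2}).}
Let $y\in\cD$ with $H(y)<1+\varepsilon$.
By (\ref{goodinput}) we have $g_0(y,v_y)\ge h_0(y)+\varepsilon H(y)$.
By Lipschitz continuity, $g_0(y,v)\ge g_0(y,v_y)-\alpha$ on a neighborhood of $v_y$ in $\cU$ of measure at least $(\alpha\eta/C)^m$.
On this neighborhood
\begin{equation}\label{gain}
g(y,v)\ge h_0(y)+\varepsilon H(y)-5\alpha.
\end{equation}
If $y\in\cK$, then $H(y)\le1$ and $h_0(y)\ge1+\varepsilon/2\ge1+10\alpha$, so (\ref{gain}) gives $g(y,v)\ge1+\alpha$.
If $y\in\cM$ and $H(y)<1+\varepsilon$, then $\varepsilon H(y)\ge20\alpha$, so (\ref{gain}) gives $g(y,v)\ge h(y)+\alpha$.
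At the remaining points of $\cM$ we have $h_0=1-\varepsilon/2$, and hence $h\le1-\alpha$.

Let $\delta=(\varepsilon\eta)^{m+2}/C_4$, with $C_4$ so large that $\delta\le\alpha$, $\delta\le(\alpha\eta/C)^m$, and the degrees of $g$ and $h$ are at most $1/\delta$.
Lemma \ref{power} then applies on $\cK$ to the pair $(1,g)$ and on $\cM$ to the pair $(h,g)$, with the same $k=\lceil30000\,\delta^{-4}\rceil$.
The identities
\begin{equation*}
\bar q=\Big(1+\int g^{2k}d\mu-4\Big)+\int g^{2k}d\mu,\qquad
\bar q-2z=\Big(1+\int g^{2k}d\mu-4h^{2k}\Big)+\int g^{2k}d\mu,
\end{equation*}
together with Lemma \ref{average} for the last integral, give (\ref{p1}) and (\ref{p2}) at a degree polynomial in $1/\delta$.

\emph{Constraints (\ref{p3})--(\ref{p5}).}
On $\cD\times\cU\times\cW$ we have $H\circ F_\rho\le G$. Hence $h_0\circ F_\rho\ge g_0$ and $h\circ F_\rho\ge g+\alpha$.
Moreover $h_0=1-\varepsilon/2$ on $\cO$ and $g_0=1-\varepsilon/2$ on $\cB_j$.
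Since $g,h\ge1/2$, it follows that
\begin{equation*}
(h\circ F_\rho)^2-g^2\ge\alpha\ \mbox{ on }\cD\times\cU\times\cW,\qquad1-h^2\ge\alpha\ \mbox{ on }\cO,\qquad1-g^2\ge\alpha\ \mbox{ on }\cB_j.
\end{equation*}
These polynomials have degree at most $C/\delta$ and absolute value at most $9$ on the cubes of half-width $T$.
By Lemma \ref{putinar} they belong to the corresponding modules at a degree polynomial in $1/\delta$.
The left-hand sides of (\ref{p3})--(\ref{p5}) are
\begin{equation*}
2\big((h\circ F_\rho)^{2k}-g^{2k}\big),\qquad2\big(1-h^{2k}\big),\qquad2\big(1-g^{2k}\big).
\end{equation*}
They are SOS multiples of the three polynomials above, because
\begin{equation*}
X^{2k}-Y^{2k}=(X^2-Y^2)\sum_{i=0}^{k-1}\big(X^iY^{k-1-i}\big)^2.
\end{equation*}
Thus (\ref{p3})--(\ref{p5}) also hold at a degree polynomial in $1/\delta$.
The degrees of $z$ and $q$ are at most $2k/\delta$. This proves (b).

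To prove (c), suppose first that $\rho>\rho_*$. Then $((1-\varepsilon)\rho,\eta)$ is achievable for some $\varepsilon$ and $\eta$, and (b) applies.
Conversely, let $(z,q)$ solve $\mathrm P(\rho,d)$.
On the compact set $\cD\times\cU\times\cW$ we have $z\circ F_\rho\ge q+1$ and $\|\varphi\|<\rho R_1$.
For some $\rho'<\rho$ close to $\rho$ we therefore still have $z\circ F_{\rho'}>q$ and $\|\varphi\|\le\rho'R_1$.
The other inequalities in (\ref{pointwise}) do not involve the rate.
Theorem \ref{certificate} gives $\rho_*\le\rho'<\rho$.
\end{proof}

\begin{remark}
The polynomials (\ref{solution}) take values that are exponentially large in $k$.
Applying Lemma \ref{putinar} directly to (\ref{program}) would therefore not give a polynomial degree bound.
The proof applies it only before the powers are taken.
The constant $C$ in (\ref{degreebound}) deteriorates as $\rho_+\to1$, through the weights $\omega_t$.
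This is consistent with the exponential lower bounds of \cite{Zhao}, which concern polynomial Lyapunov functions of differential equations with increasingly slow decay.
\end{remark}

\begin{corollary}\label{rate}
Let $J=0$ and $\rho_-\le\rho_*<\rho_+$, and let $\rho_d$ be the infimum of the rates for which $\mathrm P(\rho,d)$ is feasible.
Then $0\le\rho_d-\rho_*\le Cd^{-1/\kappa}$ for all sufficiently large $d$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem \ref{main}(c).
For $\rho\in(\rho_*,\rho_+]$ put $\varepsilon=(\rho-\rho_*)/2$.
Then $(1-\varepsilon)\rho>\rho_*$, so $((1-\varepsilon)\rho,1)$ is achievable. Solving (\ref{degreebound}) for $\varepsilon$ gives the upper bound.
\end{proof}

The next corollary shows that the regions and rates certified by (\ref{rglmi}) are also certified by (\ref{program}).

\begin{corollary}\label{comparison}
Consider (\ref{qnnmodel}) with $E=0$, polynomial $A$ and $B$, and $J=0$.
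Suppose that (\ref{rglmi}) holds with $L$ bounded on bounded sets.
Let $\cX_0\subseteq\cX$ be a sublevel set of $x^TP^{-1}x$ of positive level, and choose units in which it lies in the unit ball.
Then for all sufficiently large $R$ and every $\rho\in[\rho_-,\rho_+]$ with $\rho\ge\sqrt{1-\epsilon}$, the program $\mathrm P(\rho,d)$ is feasible for some $d$.
\end{corollary}
\begin{proof}
Inequality (\ref{rglmi}) implies $P>0$. Put $A_{cl}(x)=A(x)+B(x)L(x)P^{-1}$.
A Schur complement gives $PA_{cl}^TP^{-1}A_{cl}P\le(1-\epsilon)P-\epsilon I\le\rho_0^2P$ on $\cX$, for some $\rho_0\in(0,\sqrt{1-\epsilon})$.
Under $u=L(x)P^{-1}x$ the set $\cX_0$ is invariant, and $x^TP^{-1}x$ is multiplied by at most $\rho_0^2$ at each step.
Since $L$ is bounded on $\cX_0$, the bounds (\ref{spec}) hold with rate $\rho_0$ for large $R$.
Hence $\rho_*\le\rho_0<\rho$, and Theorem \ref{main}(c) applies.
\end{proof}

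\begin{remark}
A single program (\ref{program}) treats a compact set of initial states, whereas (\ref{rglmi}) and the conditions in \cite{Strasser} can sometimes certify global stability at once.
Here a global controller requires a sequence of programs.
Suppose that a solution is available for each ball of radius $i=1,2,\ldots$, with invariant set $\hat\cX_i$ in the original units. By Corollary \ref{comparison} this is the case when (\ref{rglmi}) holds on $\RE^n$ with $L$ bounded on bounded sets.
At the state $x$, apply the controller with the least $i$ such that $x\in\hat\cX_i$.
This index never increases along a trajectory, so it is eventually constant, and it equals $1$ near the origin.
The origin is then globally asymptotically stable.
\end{remark}

\section{Examples}\label{examples}
The first two examples show that Theorem \ref{main} applies where designs based on continuous feedback cannot succeed.
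The third gives a lower bound on the degree.
All three are worked out analytically, with $n=m=1$, $\cX_0=[-1,1]$, $r=1$ and $J=0$.

\begin{example}\label{nonaffine}
Consider
\begin{equation*}
f(x,u)=3x-x^2+2u+u^2=x+(u+1)^2-(x-1)^2.
\end{equation*}
Both the constant term and the trace of the quadratic part are zero, so $f$ is a quadratic neural network.
It has $E\neq0$ and is not covered by (\ref{rglmi}).

No continuous feedback $u=\pi(x)$ makes the origin a stable equilibrium that attracts $\cX_0$.
Indeed, the closed-loop map $\Phi(x)=f(x,\pi(x))$ would be continuous, with $\Phi(1)\ge1$.
A fixed point in $(0,1]$ is excluded by attraction, so $\Phi(x)>x$ on $(0,1]$.
Every trajectory starting in $(0,1]$ then increases until it exceeds $1$, since otherwise it would converge to a fixed point. This contradicts stability.

The specification is nevertheless achievable.
If $-1\le x(0)\le1/3$, the input $u=-1+\sqrt{1-3x+x^2}$ satisfies $|u|\le|x^2-3x|\le4|x|$ and gives $x(1)=0$.
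If $1/3<x(0)\le1$, the input $u=-1+\sqrt{4-3x+x^2}\in(0,1)$ gives $x(1)=3\le9x(0)$, and then $u(1)=0$ gives $x(2)=0$.
With zero input afterwards, (\ref{spec}) holds for $R=18$ and $\rho=1/2$.
By Theorem \ref{main}, for this $R$ and any $\rho>1/2$ the program (\ref{program}) is feasible at some degree and yields a stabilizing static feedback.
\end{example}

\begin{example}\label{affine}
The improvement is strict even when $E=0$. Consider the bilinear system
\begin{equation*}
f(x,u)=2x+(1-x)u,
\end{equation*}
which is again a quadratic neural network.
Since $f(1,u)=2$ for every $u$, inequality (\ref{rglmi}) fails at $x=1$ for all $P$ and $L$.
The argument of Example \ref{nonaffine} rules out every continuous static feedback on $\cX_0$, including rational controllers with nonvanishing denominators.

If $-1\le x(0)\le3/4$, the input $u=2x/(x-1)$ satisfies $|u|\le8|x|$ and gives $x(1)=0$.
If $3/4<x(0)\le1$, take $u(0)=0$, so that $x(1)=2x(0)>3/2$.
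The same formula then gives $|u(1)|\le8x(0)$ and $x(2)=0$.
Hence $\rho_*\le1/2$ for $R=18$, and (\ref{program}) is feasible at some degree for any $\rho>1/2$.
\end{example}

\begin{example}\label{lower}
Let $f(x,u,w)=(2+w)x+u$ with $|w|\le1/2$, and let $R=2$.
For any input there is a $w$ with $|f|\ge|x|/2$, while $u=-2x$ achieves the rate $1/2$. Hence $\rho_*=1/2$.
We show that feasibility of $\mathrm P(\rho,d)$, $d\ge1$, implies
\begin{equation}\label{lowerbound}
\rho-\rho_*\ge\frac1{16d^2}.
\end{equation}
Among the points $(\xi,0)\in\Omega$ choose one with the largest $|\xi|$, and put $p(v)=q(\xi,0,v)$.
If $v\in\cU$ and $p(v)\ge0$, then (\ref{invariance}) and the choice of $\xi$ give $|(2+w)\xi+v|\le\rho|\xi|$ for all $w\in\cW$.
Therefore
\begin{equation*}
|2\xi+v|\le(\rho-\rho_*)|\xi|\le2(\rho-\rho_*).
\end{equation*}
It follows that $\mu\{p\ge0\}\le\rho-\rho_*<1$, and in particular $M=\max_{\cU}|p|>0$.
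Markov's inequality for polynomials gives $|p'|\le d^2M/2$ on $\cU=[-2,2]$.
Thus $|p|\ge M/2$ on an interval of length $1/d^2$.
Since $\int p\,d\mu=\bar q(\xi,0)\ge0$,
\begin{equation*}
\frac M{8d^2}\le\int|p|\,d\mu\le2\int p_+\,d\mu\le2M(\rho-\rho_*),
\end{equation*}
which is (\ref{lowerbound}).
The convergence in Corollary \ref{rate} is therefore, in general, no faster than a power of $1/d$.
\end{example}

\section{Conclusions}
A convex condition for the stabilization of quadratic neural network models, and of uncertain polynomial systems in general, was shown to be both necessary and sufficient.
The main findings and the remaining limitations are as follows:
\begin{itemize}
\item On a compact set of initial states, convexity does not require a model that is affine in the input, a quadratic Lyapunov function, or exact knowledge of the plant. The programs certify precisely the rates above the optimum over all causal controllers, with the same region, overshoot and constraints.
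\item The resulting controller is static. Memory and knowledge of past uncertainty do not improve the optimal rate, but discontinuity of the static feedback can be essential.
\item For a fixed system the required degree is polynomial in the inverse margins. The exponent in Theorem \ref{main} is large and grows with the dimension, while Example \ref{lower} only shows that it is at least $1/2$. The best exponent remains to be found.
\item The results are theoretical, and no numerical experiments are reported. Whether moderate degrees suffice for networks identified from real data is left for future work, as is an exact convex condition for global stabilization.
\end{itemize}

\end{document}
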